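\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator*{\E}{\rm E}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of an Exact Reduction of Ranking to Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper shows how far the guarantees of Ailon and Mohri's reduction
of ranking to classification can be improved together. Their
reduction, QuickSort, has factor $1$ for bipartite loss and regret,
factor $2$ for a general class of ranking losses, and factor $3$ for
disagreement with the classifier. We prove that every randomized
reduction with the first guarantee has factors at least $2-2/n$ and
$3-6/n$ for the other two on $n$ elements. QuickSort attains both
values for every $n\geq 3$.

If the bipartite factor is relaxed to $1+\eps$, the best possible
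values of the other two factors are $2-\Theta(\sqrt\eps)$ and
$3-\Theta(\sqrt\eps)$. The lower bounds hold regardless of running
time, and a new reduction matches them with $O(n\log n)$ expected
calls to the classifier. At the other end of the range, we show that
the best disagreement factor compatible with a bipartite factor of
$2-\delta$ is $1+\Theta(\delta^2)$.
\end{abstract}

\section{Introduction}

Search engines and recommendation systems often order their results
with the help of a classifier that compares two items at a time. The
answers of such a classifier may contain cycles, so a second stage is
needed to turn them into a ranking. This stage is a \emph{reduction}
of ranking to classification, and its quality is the factor by which
it can amplify the classifier's errors.

Three ways of measuring this factor have been studied. Cohen,
Schapire, and Singer \cite{CSS} asked for a ranking that disagrees
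with the classifier on few pairs. For a binary classifier, this is the
minimum feedback arc set problem in tournaments, for which QuickSort
is a $3$-approximation \cite{ACN} and a polynomial-time approximation
scheme is known \cite{KS}. Balcan et al.\ \cite{Balcan} measured both
the ranking and the classifier against an unknown partition into
positive and negative items, and obtained a factor of $2$ for this
bipartite (AUC) loss and its regret. Ailon and Mohri \cite{AM} showed
that QuickSort lowers the bipartite factor to $1$. They also considered
a general class of weighted losses against an unknown full ranking,
for which they proved a factor of $2$.

A single algorithm thus has bipartite factor $1$, general factor $2$,
and disagreement factor $3$. Since the last of these can be improved
on its own, one may expect a better algorithm to exist. Ailon and
Mohri noted that the $2.5$-approximation of \cite{ACN} suggests a
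general factor of $1.5$. Their lower bound leaves this possibility
open, as it concerns only deterministic reductions.

We show that neither the $2$ nor the $3$ can be improved while the $1$
is kept. Among all reductions with bipartite factor $1$, QuickSort has
exactly the smallest general factor and the smallest disagreement
factor, for every number of elements. A general factor of $1.5$ forces
a bipartite factor of at least $41/40$, already on six elements.

We then determine the order of what can be gained by relaxing the
bipartite factor to $1+\eps$. Earlier results give a linear gain:
returning a minimum-disagreement ranking with probability $\eps$, and
running QuickSort otherwise, has disagreement factor $3-2\eps$. We
prove that the true gain is of order $\sqrt\eps$, for both the general
and the disagreement factor. The reduction achieving it occasionally
runs QuickSort several times, overrules the classifier on the pairs
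where all the runs contradict it, and sorts once more. Finally, we
show that any reduction with disagreement factor $1+\xi$ has
bipartite factor at least $2-\sqrt{6\xi}$, and that the order
$\sqrt\xi$ is again correct.

Section~\ref{sec:prelim} defines the three factors.
Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:alg} presents and analyzes the matching reduction,
and Section~\ref{sec:fas} treats rankings of nearly minimum
disagreement. Section~\ref{sec:disc} relates the results to earlier
work and explains their scope.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \cite{AM}. Each guarantee compares two
losses with the same normalization, so we omit normalizing constants.

\subsection{General Definitions and Notation}

Let $V$ be a set of $n$ elements. A \emph{preference function} is a
tournament $h$ on $V$: for distinct $u,v$ we have $h(u,v)\in\{0,1\}$
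and $h(u,v)+h(v,u)=1$. If $h(u,v)=1$, we write $u\to v$, call
$e=(u,v)$ an \emph{edge}, and put $\bar e=(v,u)$. A \emph{ranking} is
a bijection $\sigma:V\to\{1,\dots,n\}$. We identify it with the
transitive tournament in which $\sigma(u,v)=1$ when $u$ is ahead of
$v$, that is, $\sigma(u)<\sigma(v)$.

For tournaments $g$ and $h$, let $D(g,h)$ be the number of unordered
pairs on which they differ, and let $\opt(h)$ be the minimum of
$D(\pi,h)$ over rankings $\pi$. We write $x_+=\max\{x,0\}$.

\subsection{Loss Functions}

A \emph{cost} is a nonnegative function $\Delta$ on ordered pairs of
distinct elements such that
$\Delta(u,v)\leq\Delta(u,w)+\Delta(w,v)$. The value $\Delta(u,v)$ is
the price of putting $u$ ahead of $v$, and the loss of a tournament or
ranking $g$ is
\[
\Delta(g)=\sum_{u\neq v}g(u,v)\,\Delta(u,v)\ .
\]

The \emph{general losses} of \cite{AM} are given by a ground truth
ranking $\sigma^*$ and a nonnegative weight function $\omega$ on pairs
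of positions:
\[
\Delta(u,v)=\sigma^*(v,u)\,\omega(\sigma^*(u),\sigma^*(v))\ .
\]
Here $\omega$ is symmetric, satisfies the triangle inequality, and is
monotone: $\omega(i,j)\leq\omega(i,l)$ whenever $j$ lies between $i$
and $l$. Such a $\Delta$ is a cost. If $w$ lies between $u$ and $v$ in
$\sigma^*$, this follows from the triangle inequality for $\omega$,
and otherwise from monotonicity. The choice $\omega=1$ gives the
\emph{Kemeny loss} $\Delta(g)=D(g,\sigma^*)$.

For $\varphi:V\to\mathbb R$, let
$\Delta_\varphi(u,v)=(\varphi(u)-\varphi(v))_+$. The \emph{bipartite
losses} are the costs $\Delta_\tau$ for labelings $\tau:V\to\{0,1\}$,
where $0$ marks the positive elements. Thus $\Delta_\tau(g)$ counts
the pairs in which $g$ prefers a negative element to a positive one.

\subsection{Factors of a Reduction and Regret}

A \emph{reduction} maps each tournament $h$ to a random ranking
$\sigma$. It is not told the ground truth or the loss. We place no
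limit on its running time unless one is stated.

\begin{definition}
A reduction has
\begin{enumerate}
\item \emph{bipartite factor} $\alpha$ if
$\E[\Delta_\tau(\sigma)]\leq\alpha\,\Delta_\tau(h)$ for all $h$ and
$\tau$;
\item \emph{general factor} $\beta$ if
$\E[\Delta(\sigma)]\leq\beta\,\Delta(h)$ for all $h$ and all general
losses $\Delta$;
\item \emph{disagreement factor} $\gamma$ if
$\E[D(\sigma,h)]\leq\gamma\,\opt(h)$ for all $h$.
\end{enumerate}
We denote by $\beta^*(\alpha)$ and $\gamma^*(\alpha)$ the infima of
$\beta$ and $\gamma$ over reductions with bipartite factor $\alpha$,
where the guarantees must hold for every $n$.
\end{definition}

The bipartite factor is also the regret factor. For weights
$\mu_\tau\geq0$ and $\varphi=\sum_\tau\mu_\tau\tau$, the prices
$\sum_\tau\mu_\tau\Delta_\tau(u,v)$ and
$\sum_\tau\mu_\tau\Delta_\tau(v,u)$ differ by
$\varphi(u)-\varphi(v)$. Subtracting the smaller price from both, for
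each pair, gives
\begin{equation}\label{eq:mix}
\sum_\tau\mu_\tau\Delta_\tau(g)=\Delta_\varphi(g)+c_\mu\ ,
\end{equation}
with $c_\mu\geq0$ independent of $g$. Sorting by $\varphi$ makes
$\Delta_\varphi$ vanish. Hence, when $\mu$ is a distribution of
labelings of $V$, the regret of $g$ is $\Delta_\varphi(g)$. As
$\Delta_\varphi$ is the integral over $t$ of the bipartite losses of
the labelings $\mathbf 1_{\varphi>t}$, a bipartite factor of $\alpha$
implies a regret factor of $\alpha$. The converse follows by taking
$\mu$ to be a point mass.

\section{Lower Bounds}
\label{sec:lower}

This section shows that a small bipartite factor forces the other two
factors to be large.

\begin{theorem}[Lower bounds for randomized reductions]
\label{th:lower}
Let $1\leq p\leq q$ be integers, $M=q/p$, and $\eps\geq0$. If a
reduction on $2p+q$ elements has bipartite factor $1+\eps$, general
factor $\beta$, and disagreement factor $\gamma$, then
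\begin{equation}\label{eq:lower}
\beta\geq 2(1-\eps M)\frac{M+1}{M+2}\ ,\qquad
\gamma\geq 1+2(1-\eps M)\frac{M-1}{M+2}\ .
\end{equation}
The bound on $\beta$ already holds for the Kemeny loss.
\end{theorem}

\begin{corollary}\label{cor:lower}
\begin{enumerate}
\item On $n\geq3$ elements, bipartite factor $1$ implies
$\beta\geq2-2/n$ and $\gamma\geq3-6/n$.
\item On six elements, general factor $3/2$ implies
$\alpha\geq41/40$.
\item For $0<\eps\leq1$, we have $\beta^*(1+\eps)\geq2-4\sqrt\eps$ and
\[
\gamma^*(1+\eps)\geq1+2\bigl(\sqrt{1+2\eps}-\sqrt{3\eps}\bigr)^2
\geq\max\Bigl\{3-4\sqrt{3\eps},\ 1+\frac{(1-\eps)^2}{6}\Bigr\}\ .
\]
\end{enumerate}
\end{corollary}

In our example the classifier errs only on pairs between the two ends
of the true ranking. The bipartite guarantee obliges the reduction to
move both ends in response, and each end can only move by crossing the
middle.

\begin{proof}[of Theorem~\ref{th:lower}]
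Let $\sigma^*$ consist of three consecutive blocks $A,C,B$ of sizes
$p,q,p$. Let $h$ agree with $\sigma^*$, except that $b\to a$ for all
$a\in A$ and $b\in B$. Then $\opt(h)\leq D(h,\sigma^*)=p^2$. Let
$Y_A$, $Y_B$, and $Z$ be the expected numbers of pairs in $A\times C$,
$C\times B$, and $A\times B$, respectively, on which the output
$\sigma$ differs from $\sigma^*$. Put $Y=Y_A+Y_B$.

If $B$ is the set of positive elements, then $h$ has loss $pq$, and
$\sigma$ has expected loss $(pq-Y_B)+(p^2-Z)$. The bipartite guarantee
gives $Y_B+Z\geq p^2-\eps pq$. Taking instead $A$ as the set of
negative elements gives $Y_A+Z\geq p^2-\eps pq$. Therefore
\begin{equation}\label{eq:move}
Y+2Z\geq2p^2(1-\eps M)\ .
\end{equation}

Whenever $b\in B$ is ahead of $a\in A$, each $c\in C$ is ahead of $a$
or behind $b$. Summing over all triples $(a,c,b)$ yields $qZ\leq pY$,
that is, $Y\geq MZ$. Each of the following is a rearrangement of this
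inequality:
\begin{equation}\label{eq:cross}
Y+Z\geq\frac{M+1}{M+2}(Y+2Z)\ ,\qquad
Y-Z\geq\frac{M-1}{M+2}(Y+2Z)\ .
\end{equation}
Finally, counting only pairs in different blocks,
\[
\beta p^2\geq\E[D(\sigma,\sigma^*)]\geq Y+Z\ ,\qquad
\gamma p^2\geq\E[D(\sigma,h)]\geq p^2+Y-Z\ .
\]
Substituting (\ref{eq:cross}) and (\ref{eq:move}) proves
(\ref{eq:lower}). \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:lower}]
For the first part take $p=1$ and $q=n-2$. For the second take $p=1$
and $q=4$, which gives $\frac32\geq\frac53(1-4\eps)$.

For the third part, continuity lets us use any real $M\geq1$. The
choice $M=1/\sqrt\eps$ gives
$\beta\geq2(1-\sqrt\eps)^2\geq2-4\sqrt\eps$. With $N=M+2$,
\[
(1-\eps M)\frac{M-1}{M+2}=1+5\eps-\eps N-\frac{3(1+2\eps)}{N}\ .
\]
At $N=\sqrt{3(1+2\eps)/\eps}\geq3$, this equals
\[
1+5\eps-2\sqrt{3\eps(1+2\eps)}
=\bigl(\sqrt{1+2\eps}-\sqrt{3\eps}\bigr)^2
=\frac{(1-\eps)^2}{(\sqrt{1+2\eps}+\sqrt{3\eps})^2}\ .
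\]
The first expression is at least $1-2\sqrt{3\eps}$, because
$\sqrt{1+2\eps}\leq1+\eps$ and $2\sqrt{3\eps}\leq5$. The last is at
least $(1-\eps)^2/12$. \qed
\end{proof}

\section{Algorithm for Ranking Using a Repaired Preference Function}
\label{sec:alg}

This section shows that the bounds above are exact at $\eps=0$ and
have the right order as $\eps\to0$.

\subsection{Description}

QuickSort picks a pivot $w$ uniformly at random, places the elements
$v$ with $v\to w$ ahead of $w$ and the others behind it, and recurses
on both sides. We denote its random output by $Q(h)$.

Our reduction $R_{k,\eta}$ has two parameters, an integer $k\geq1$ and
a probability $\eta$. With probability $1-\eta$ it returns $Q(h)$.
Otherwise it proceeds as follows.
\begin{enumerate}
\item Run QuickSort on $h$ independently $k+2$ times.
\item Define the \emph{repaired} tournament $h'$ by reversing those
edges of $h$ that are reversed in all $k+2$ outputs.
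\item Return $Q(h')$, using fresh random pivots.
\end{enumerate}

\subsection{Ranking Quality Guarantees}

\begin{theorem}[Exact optimality of QuickSort]\label{th:qs}
On $n\geq3$ elements, QuickSort has bipartite factor $1$, general
factor $2-2/n$, and disagreement factor $3-6/n$. No reduction with
bipartite factor $1$ improves either of the last two values.
\end{theorem}

\begin{theorem}[Bounds for the repaired reduction]\label{th:upper}
Let $K=k+2+8/k$.
\begin{enumerate}
\item $R_{k,\eta}$ has bipartite factor $1+2\eta/k$.
\item If $\eta\leq1/(2K+1)$, it has general factor $2-2\eta$. This
bound holds for every cost $\Delta$.
\item If $\eta\leq3/(2K+3)$, it has disagreement factor $3-2\eta$ and
makes at most $5n\ln n$ calls to $h$ in expectation.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sqrt}
For $0<\eps\leq1$,
\begin{align*}
\frac{\sqrt\eps}{1+12\sqrt\eps}&\leq2-\beta^*(1+\eps)\leq4\sqrt\eps\ ,\\
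\frac{\sqrt{3\eps}}{1+3\sqrt{3\eps}}&\leq3-\gamma^*(1+\eps)
\leq4\sqrt{3\eps}\ .
\end{align*}
\end{corollary}

The proofs rest on a dichotomy. For any given loss, either QuickSort
does noticeably better than its factor of $2$, or the repair removes
most of the classifier's loss. We must also show that the repair
cannot increase any bipartite loss by much. We first develop the tools
for both claims.

\subsection{Analyzing QuickSort}

Fix $h$. For an edge $e=(u,v)$ and a set $X\subseteq V$ containing
both endpoints, define
\[
t_e(X)=|\{w\in X:v\to w\to u\}|\ ,\quad
m_e(X)=2+|\{w\in X:u\to w\to v\}|\ .
\]
In a call on $X$, exactly $t_e(X)$ pivots decide the pair against $h$.
Exactly $m_e(X)$ pivots, including $u$ and $v$, decide it in agreement
with $h$. The other pivots pass it to a deeper call.

Let $\nu_X$ be the probability that some call has argument $X$,
divided by $|X|$. Let $x_e$ be the probability that $Q(h)$ reverses
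$e$. Every pair is decided in exactly one call, so
\begin{equation}\label{eq:decomp}
x_e=\sum_{X\ni u,v}\nu_X\,t_e(X)\ ,\qquad
1-x_e=\sum_{X\ni u,v}\nu_X\,m_e(X)\ .
\end{equation}
We define the \emph{slack} of a cost $\Delta$ by
\[
s(\Delta)=\sum_e(1-x_e)\Delta(e)\ .
\]
The first lemma repeats the triangle-charging argument of
\cite{ACN,AM}, keeping track of the slack.

\begin{lemma}\label{lem:qs}
For every cost $\Delta$,
\[
\E[\Delta(Q(h))]\leq2\Delta(h)-s(\Delta)
\qquad\mbox{and}\qquad s(\Delta)\geq\frac2n\Delta(h)\ .
\]
If $\Delta$ is bipartite, then $\E[\Delta(Q(h))]=\Delta(h)$. If
$\Delta$ is the Kemeny loss of a ranking $\pi$, then
$\E[D(Q(h),h)]\leq3(\Delta(h)-s(\Delta))$.
\end{lemma}

\begin{proof}
For a cyclic triangle $T$ of $h$, let $\lambda_T$ be the sum of
$\nu_X$ over the sets $X$ containing its vertices. By
(\ref{eq:decomp}), $x_e=\sum_{T\ni e}\lambda_T$. Hence
\begin{align*}
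\E[\Delta(Q(h))]&=s(\Delta)+\sum_T\lambda_T\sum_{e\in T}\Delta(\bar e)\ ,\\
\Delta(h)&=s(\Delta)+\sum_T\lambda_T\sum_{e\in T}\Delta(e)\ .
\end{align*}
The triangle inequality gives
$\sum_{e\in T}\Delta(\bar e)\leq2\sum_{e\in T}\Delta(e)$, which proves
the first bound. For a bipartite loss the two inner sums are equal,
since a cycle enters and leaves the positive class equally often.
Next, $m_e(X)\geq2$ and $t_e(X)+m_e(X)\leq n$, so (\ref{eq:decomp})
gives $1-x_e\geq2/n$. Finally,
$\E[D(Q(h),h)]=\sum_ex_e=3\sum_T\lambda_T$, and $\pi$ reverses an edge
of every $T$. Thus $\sum_T\lambda_T\leq\Delta(h)-s(\Delta)$ for the
Kemeny loss of $\pi$. \qed
\end{proof}

The next lemma is the main step. It says that edges which are much
more likely to be decided against $h$ than with it are cheap to
reverse. In what follows, $C_\Delta=1$ if $\Delta$ is a bipartite
loss, and $C_\Delta=4$ for any other cost.

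\begin{lemma}[Frequently reversed edges]\label{lem:main}
Fix $X\subseteq V$ and write $t_e=t_e(X)$, $m_e=m_e(X)$. For every
cost $\Delta$ and every $\delta>0$,
\begin{equation}\label{eq:main}
\sum_e(\delta t_e-m_e)_+\,\Delta(\bar e)\leq
C_\Delta\,\delta^2\sum_em_e\,\Delta(e)\ ,
\end{equation}
where both sums are over the edges inside $X$.
\end{lemma}

\begin{proof}
All vertices in this proof belong to $X$. Call a finite family of
numbers \emph{large} if any $j$ of its members sum to at least
$j^2/2$, for every $j$. If $(a_i)_{i\in I}$ and $(b_i)_{i\in J}$ are
large, then
\begin{equation}\label{eq:star}
\sum_{i\in I}(\delta|J|-a_i)_+
\leq\max_{j\geq0}\Bigl(j\delta|J|-\frac{j^2}2\Bigr)
\leq\frac{\delta^2|J|^2}{2}\leq\delta^2\sum_{i\in J}b_i\ .
\end{equation}
The numbers $m_e$ of edges with a common tail form a large family.
Indeed, consider edges $(u,v_1),\dots,(u,v_j)$. The pivots counted by
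$m_{(u,v_i)}$ include $v_i$ and every $v_l$ with $v_l\to v_i$. These
contribute $j+\binom j2\geq j^2/2$ in total. The same holds for edges
with a common head. Note that this count uses only pivots among the
endpoints that are not shared.

\smallskip\noindent\emph{Bipartite losses.}
Let $P$ and $N$ be the positive and negative classes. The left side of
(\ref{eq:main}) is a sum over edges from $P$ to $N$, and the right
side is a sum over edges from $N$ to $P$. Split
$t_e=t_e^P+t_e^N$ and $m_e=m_e^P+m_e^N$ according to the class of the
pivot.

Fix $u\in P$. Let $I$ be the set of edges from $u$ into $N$, and $J$
the set of edges from $N$ into $u$. Then $t_e^N\leq|J|$ for $e\in I$.
The families $(m^N_e)_{e\in I}$ and $(m^N_e)_{e\in J}$ are large,
because the unshared endpoints lie in $N$. Applying (\ref{eq:star})
and summing over $u$ gives
\[
\sum_e(\delta t^N_e-m^N_e)_+\,\Delta(\bar e)
\leq\delta^2\sum_em^N_e\,\Delta(e)\ .
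\]
Now fix $v\in N$, let $I$ be the set of edges from $P$ into $v$, and
let $J$ be the set of edges from $v$ into $P$. The same argument gives
this inequality with superscript $P$. Adding the two and using
$(a+b)_+\leq a_++b_+$ proves (\ref{eq:main}).

\smallskip\noindent\emph{Arbitrary costs.}
For $\theta>0$, let $J^-_u(\theta)$ be the set of edges $f$ with head
$u$ and $\Delta(f)\geq\theta$. Let $J^+_v(\theta)$ be the set of edges
$f$ with tail $v$ and $\Delta(f)\geq\theta$. Apply (\ref{eq:star})
with $I$ the set of all edges with tail $u$ and $J=J^-_u(\theta)$.
Integrating over $\theta$ and summing over $u$, we obtain
\begin{equation}\label{eq:tail}
\sum_{e=(u,v)}\int_0^\infty
\bigl(\delta|J^-_u(\theta)|-m_e\bigr)_+\,d\theta
\leq\delta^2\sum_em_e\,\Delta(e)\ .
\end{equation}
Using the edges with head $v$ instead, (\ref{eq:tail}) also holds with
$J^+_v$ in place of $J^-_u$.

Let $e=(u,v)$, $r=\Delta(\bar e)$, and $0<\theta<r$. If
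$v\to w\to u$, then $\Delta(v,w)+\Delta(w,u)\geq r$, so
$(w,u)\in J^-_u(\theta)$ or $(v,w)\in J^+_v(r-\theta)$. Hence
$t_e\leq|J^-_u(\theta)|+|J^+_v(r-\theta)|$, and
\[
(\delta t_e-2m_e)_+\leq\bigl(\delta|J^-_u(\theta)|-m_e\bigr)_+
+\bigl(\delta|J^+_v(r-\theta)|-m_e\bigr)_+\ .
\]
Integrate over $\theta\in(0,r)$, sum over $e$, and use both forms of
(\ref{eq:tail}). This gives
\[
\sum_e(\delta t_e-2m_e)_+\,\Delta(\bar e)
\leq2\delta^2\sum_em_e\,\Delta(e)\ .
\]
Replacing $\delta$ by $2\delta$ and dividing by $2$ proves
(\ref{eq:main}). \qed
\end{proof}

\begin{lemma}[Loss after repair]\label{lem:repair}
For every cost $\Delta$, $\E[\Delta(h')]\leq K\,s(\Delta)$. For every
bipartite loss $\Delta$, $\E[\Delta(h')]\leq(1+2/k)\Delta(h)$.
\end{lemma}

\begin{proof}
Multiply (\ref{eq:main}) by $\nu_X$ and sum over $X$. By
(\ref{eq:decomp}) and the subadditivity of the positive part,
\[
\sum_e\bigl(\delta x_e-(1-x_e)\bigr)_+\,\Delta(\bar e)
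\leq C_\Delta\,\delta^2s(\Delta)\ .
\]
For $0<z<1$, set $\delta=(1-z)/z$ and multiply by $z$ to get
\[
\sum_e(x_e-z)_+\,\Delta(\bar e)\leq
C_\Delta\frac{(1-z)^2}{z}\,s(\Delta)\ .
\]
We integrate this against $(k+1)(k+2)z^k\,dz$. Since
\begin{align*}
\int_0^1z^k(x-z)_+\,dz&=\frac{x^{k+2}}{(k+1)(k+2)}
\quad(0\leq x\leq1)\ ,\\
\int_0^1z^{k-1}(1-z)^2\,dz&=\frac{2}{k(k+1)(k+2)}\ ,
\end{align*}
the result is
$\sum_ex_e^{k+2}\Delta(\bar e)\leq(2C_\Delta/k)\,s(\Delta)$. The
repair reverses $e$ with probability $x_e^{k+2}$, so
\[
\E[\Delta(h')]\leq\sum_e(1-x_e^{k+2})\Delta(e)
+\frac{2C_\Delta}{k}\,s(\Delta)\ .
\]
The first claim follows from $1-x^{k+2}\leq(k+2)(1-x)$ and
$C_\Delta\leq4$. The second follows from $1-x^{k+2}\leq1$,
$C_\Delta=1$, and $s(\Delta)\leq\Delta(h)$. \qed
\end{proof}

\subsection{Loss Bounds}

Theorem~\ref{th:qs} follows from Lemma~\ref{lem:qs}, with $\pi$ a
ranking attaining $\opt(h)$, and the first part of
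Corollary~\ref{cor:lower}.

We turn to the three factors in Theorem~\ref{th:upper}. Let $\sigma$
be the output of $R_{k,\eta}$. In each case we apply
Lemma~\ref{lem:qs} to $Q(h)$, apply it to $Q(h')$ conditionally on
$h'$, and then use Lemma~\ref{lem:repair}. The slack always refers to
$h$. For a bipartite loss,
\[
\E[\Delta(\sigma)]=(1-\eta)\Delta(h)+\eta\E[\Delta(h')]
\leq(1+2\eta/k)\,\Delta(h)\ .
\]
For an arbitrary cost,
\[
\E[\Delta(\sigma)]\leq(1-\eta)\bigl(2\Delta(h)-s(\Delta)\bigr)
+2\eta K\,s(\Delta)\ .
\]
This is at most $(2-2\eta)\Delta(h)$ when $2\eta K\leq1-\eta$, which
is the condition of the second part.

For the third part, let $\Delta$ be the Kemeny loss of a ranking $\pi$
with $D(\pi,h)=\opt(h)$. Since
$D(Q(h'),h)\leq\Delta(Q(h'))+\opt(h)$,
\[
\E[D(\sigma,h)]\leq3(1-\eta)\bigl(\opt(h)-s(\Delta)\bigr)
+\eta\bigl(\opt(h)+2K\,s(\Delta)\bigr)\ .
\]
This is at most $(3-2\eta)\opt(h)$ when $2\eta K\leq3(1-\eta)$, as
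required. \qed

\begin{proof}[of Corollary~\ref{cor:sqrt}]
The right-hand inequalities are in Corollary~\ref{cor:lower}. For the
general factor, take $k=\lceil1/\sqrt\eps\rceil$ and $\eta=1/(2K+1)$.
Then $2\eta/k\leq1/k^2\leq\eps$ and
$1/(2\eta)=K+\frac12\leq1/\sqrt\eps+12$. For the disagreement factor,
take $k=\lceil\sqrt{3/\eps}\rceil\geq2$ and $\eta=3/(2K+3)$. Then
$2\eta/k\leq3/k^2\leq\eps$ and
$3/(2\eta)=K+\frac32\leq\sqrt{3/\eps}+9$. \qed
\end{proof}

\subsection{Time Complexity}

On any fixed tournament, QuickSort makes no more comparisons in
expectation than on a transitive one \cite[Lemma 19]{Acharya}, and
therefore at most $2n\ln n$. The tournament $h'$ need not be built:
one comparison under $h'$ takes one call to $h$ and a look at the
$k+2$ stored rankings. If $\eta\leq3/(2K+3)$, the expected number of
runs of QuickSort is $1+\eta(k+2)\leq5/2$. This gives at most
$5n\ln n$ calls and completes the proof of Theorem~\ref{th:upper}. The
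expected running time is likewise $O(n\log n)$, with a constant
independent of $k$.

\section{Rankings of Nearly Minimum Disagreement}
\label{sec:fas}

A minimum-disagreement ranking has bipartite factor $2$
\cite{Balcan}. The next theorem gives the price of lowering this
factor. Its upper bound is an existence statement, with no claim about
running time.

\begin{theorem}[Bounds near the minimum]\label{th:fas}
For $1<\alpha\leq2$,
\[
1+\frac{(2-\alpha)^2}{6}\leq\gamma^*(\alpha)
\leq1+\frac{(2-\alpha)^2}{4(\alpha-1)}\ .
\]
\end{theorem}

Since $\gamma^*(\alpha)\leq3$, it follows that
$\gamma^*(\alpha)-1=\Theta((2-\alpha)^2)$ on all of $[1,2]$.

\begin{proof}
The lower bound is in Corollary~\ref{cor:lower}. Put $\eps=\alpha-1$
and $\gamma=(1+\eps)^2/(4\eps)$, which equals the claimed upper bound.
Fix $h$ and a ranking $\pi$ with $D(\pi,h)=\opt(h)$.

By the minimax theorem, the required distribution over rankings exists
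provided that, for all weights $\mu_0,\mu_\tau\geq0$, some ranking
$\sigma$ satisfies
\[
\mu_0\bigl(D(\sigma,h)-\gamma D(\pi,h)\bigr)
+\sum_\tau\mu_\tau\bigl(\Delta_\tau(\sigma)-\alpha\Delta_\tau(h)\bigr)
\leq0\ .
\]
By continuity and scaling we may assume $\mu_0=1$. By (\ref{eq:mix})
and $\alpha\geq1$, it is then enough to find, for each $\varphi$, a
ranking with
\begin{equation}\label{eq:dual}
D(\sigma,h)+\Delta_\varphi(\sigma)
\leq\gamma D(\pi,h)+\alpha\Delta_\varphi(h)\ .
\end{equation}

Draw $\theta$ uniformly from $[0,1)$. Let $\sigma$ sort the elements
by increasing $\lfloor\eps\varphi(v)+\theta\rfloor$, breaking ties by
$\pi$. We check (\ref{eq:dual}) in expectation, one pair at a time.
Let $u$ be ahead of $v$ in $\pi$, and let $d=\varphi(u)-\varphi(v)$.
Then $\sigma$ swaps the pair with probability
$\rho=\min\{1,\eps d_+\}$.
\begin{enumerate}
\item If $d\leq0$, the pair contributes $h(v,u)$ to the left side and
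at least $\gamma h(v,u)\geq h(v,u)$ to the right side.
\item If $d>0$ and $u\to v$, it contributes
$\rho+(1-\rho)d\leq\alpha d$ to the left side and $\alpha d$ to the
right side.
\item If $d>0$ and $v\to u$, it contributes $(1-\eps d)_+(1+d)$ to the
left side and $\gamma$ to the right side. The former is at most
$\gamma$, because $(1-\eps d)(\eps+\eps d)\leq(1+\eps)^2/4$.
\end{enumerate}
Hence (\ref{eq:dual}) holds for some $\theta$. \qed
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Relation to Earlier Work}

The decomposition of QuickSort's cost over triangles is due to Ailon,
Charikar, and Newman \cite{ACN}, and its use against an unknown ground
truth to Ailon and Mohri \cite{AM}. A transitive tournament with one
reversed edge, the case $p=1$ of our example, is the folklore bad
input for QuickSort itself. Theorem~\ref{th:lower} shows that the
bipartite guarantee makes it equally bad for every reduction.

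Balcan et al.\ \cite{Balcan} showed that their factor of $2$ is tight
for minimum-disagreement rankings, and Ailon and Mohri extended this
to all deterministic reductions. Theorem~\ref{th:fas} extends it in
another direction, to randomized reductions that only approximate the
minimum. In particular, it limits the bipartite factor of any
approximation scheme, such as that of \cite{KS}. The randomly shifted
buckets in its proof are a standard rounding device.

\subsection{Scope of the Lower Bounds}

The proof of Theorem~\ref{th:lower} uses only deterministic ground
truths. It therefore applies to loss and to regret, under either of
the normalizations considered in \cite{AM}, and with or without their
independence assumption. It counts only pairs in different blocks, so
the bound on $\beta$ also holds when the ground truth has just three
relevance grades and each misordered pair costs $1$.

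The bounds concern one reduction that serves several losses at once,
as QuickSort does. They do not exclude a general factor of $1.5$ for a
reduction that gives up the bipartite guarantee. We also leave the
leading constants open. Our bounds on $2-\beta^*$ and $3-\gamma^*$
differ by a factor tending to $4$ as $\alpha\to1$, and those on
$\gamma^*-1$ by a factor tending to $3/2$ as $\alpha\to2$.

\section{Conclusion}

We showed that the factors $2$ and $3$ of QuickSort are forced by its
bipartite factor of $1$. Relaxing the latter by $\eps$ improves them
by $\Theta(\sqrt\eps)$, and this improvement is available with
$O(n\log n)$ calls to the classifier. It would be interesting to know
whether the three-block example of Section~\ref{sec:lower} gives the
exact value of $\gamma^*(\alpha)$ for every $\alpha\in[1,2]$.

\end{document}
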